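\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon_M}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ufp}{ufp}

\begin{document}

\begin{frontmatter}

\title{Lower bounds on the cost of one accurate eigenvalue of an arrowhead matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The arrowhead eigensolver of Jakov\v{c}evi\'{c} Stor, Slapni\v{c}ar and Barlow
evaluates one sum of quotients in $O(n)$ operations of doubled precision. This
is enough if the condition number of the sum is $O(1/\eps)$. We show that the
hypothesis can be relaxed to any fixed power of $1/\eps$ at linear cost, and no
further. For well scaled matrices whose sum has condition number between
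$\eps^{-1}$ and $\eps^{-\ell}$, $3\le\ell\le n+1$, computing the eigenvalue
nearest to zero with high relative accuracy takes $\Theta(n\log\ell)$
floating-point multiplications and divisions, although $O(n)$ exact operations
suffice. The lower bound holds for all programs which use correctly rounded
rational operations in a fixed multiple of the working precision and are
accurate as $\eps\to0$, with a number of steps bounded independently of $\eps$.
Branching and error-free transformations are allowed; square roots and bitwise
operations are not. For arbitrary operations and any fixed precision of at least
$3\log_2n$ bits, we show that a deterministic algorithm with $W$ words of
workspace needs $\Omega(n\log(n/W))$ steps to attain relative error $1/2$ on all
well scaled matrices. The arithmetic bound $\Omega(n\log n)$ also holds for
diagonal-plus-rank-one matrices.
\end{abstract}

\end{frontmatter}

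\section{Introduction and Preliminaries}

We study the cost of computing one eigenvalue of the $n\times n$ real symmetric
arrowhead matrix
\[
A=\begin{bmatrix} D & z\\ z^T&\alpha\end{bmatrix},\qquad
D=\diag(d_1,\ldots,d_{n-1}),\qquad
z=\begin{bmatrix}\zeta_1&\cdots&\zeta_{n-1}\end{bmatrix}^T .
\]
All our matrices are ordered and irreducible: the poles $d_j$ decrease strictly
and no $\zeta_j$ is zero. Their eigenvalues are therefore the solutions of
\[
f(x)\equiv\alpha-x-\sum_{j=1}^{n-1}\frac{\zeta_j^2}{d_j-x}=0 .
\]
The entries are binary floating-point numbers with $p$ bits, and
$\eps=2^{1-p}$. We call $A$ \emph{well scaled} if all $|d_j|$ and $|\zeta_j|$
lie in $[1/2,2]$, and $|\alpha|$ lies in this interval or is zero. Throughout,
$\lambda$ is the eigenvalue nearest to zero, logarithms are binary, and
\begin{equation}\label{sigma}
\sigma=f(0)=\alpha-z^TD^{-1}z,\qquad
\kappa(A)=\frac{|\alpha|+\sum_j\zeta_j^2/|d_j|}{|\sigma|}.
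\end{equation}

Jakov\v{c}evi\'{c} Stor, Slapni\v{c}ar and Barlow \cite{JSB1} compute each
eigenpair separately, by inverting a shifted matrix. The inverse costs $O(n)$
operations, and only one scalar in it can suffer from cancellation. This is the
element $b$ if the shift is a pole, and $\rho=1/\sigma$ if the shift is zero
\cite[Remark 1]{JSB1}. Both are governed by a sum of the form (\ref{sigma}). If
its condition number, called $K_b$ in the first case, is $O(1/\eps)$, then
doubled precision gives high relative accuracy \cite[Theorem 7]{JSB1}. For
larger condition numbers the authors prescribe correspondingly higher precision.
The $O(n)$ method for one eigenpair of a diagonal-plus-rank-one (DPR1) matrix
\cite{JSB2} has the same proviso.

One may hope to remove the proviso by a better formula, or by the error-free
transformations which work so well for sums and dot products \cite{Dek71,ORO05}.
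We show that, in the model of Section 2, this cannot be done at linear cost.
Consider well scaled matrices with $\eps^{-1}\le\kappa(A)\le\eps^{-\ell}$, where
$3\le\ell\le n+1$. In $K$-fold precision, the number of multiplications and
divisions needed to compute $\lambda$ accurately lies between
\[
c\,\frac nK\log\ell\qquad\text{and}\qquad C\Big(n+\frac nK\log\ell\Big).
\]
In doubled precision the worst case thus costs $\Theta(n\log n)$, whereas $O(n)$
exact operations are enough. The lower bound concerns programs made of correctly
rounded rational operations, which are fixed while $p\to\infty$. We complement
it by a bound for one fixed precision $p\ge3\log n$ and arbitrary operations,
which limits the workspace instead. Both bounds are about a single eigenvalue
and do not exclude $O(n^2)$ operations for the entire decomposition.

Most earlier negative results treat rounding errors as arbitrary small
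perturbations. In that setting Miller \cite{Mil75} related stability to the
number of multiplications, Demmel, Dumitriu, Holtz and Koev \cite{DDHK08} showed
that even $x+y+z$ has no accurate algorithm, and Cucker and Grigoriev
\cite{CG99} gave lower bounds for approximate computation trees. The recent
precision bounds of Liu \cite{Liu26} also cover deterministic quantization, but
not the splitting of operands. Such results do not apply to programs which
recover their own rounding errors. For those programs every rational expression
can be evaluated accurately, and the issue is the cost \cite{DDHK08}. Kornerup,
Lef\`evre, Louvet and Muller \cite{KLLM12} proved minimality and impossibility
results for branch-free programs of correctly rounded additions. We know of no
earlier superlinear lower bound, for correctly rounded arithmetic with
branching, on an expression whose exact evaluation has linear cost.

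Our proof runs the program on numbers which are polynomials in a small power of
two. Rounding of such symbolic numbers was developed by Jeannerod, Louvet,
Muller and Plet \cite{JLMP}, and Mansour, Schieber and Tiwari \cite{MST91}
removed the floor function from lower bound arguments by restricting the inputs.
We let the coefficients of the polynomials be variables, and obtain an algebraic
program for one coefficient of a power series. We then use the degree method of
Strassen \cite{Str73} and of Baur and Strassen \cite{BS83}. Their bound for
power sums does not apply directly, because the cancellation forces us to reveal
all earlier coefficients to the program. The main algebraic step is a degree
bound which survives these hints.

Section 2 defines the model and states the main theorem. Section 3 derives the
lower bound and Section 4 the matching algorithm. Section 5 treats fixed
precision, Section 6 gives a small example, and Section 7 transfers the lower
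bound to the element $b$ and to DPR1 matrices. Appendix A contains the proofs.

\section{Basic model and main result}

Let $K\ge1$ be an integer. A \emph{$K$-fold program} for matrices of order $n$
is a finite tree of instructions, the same for all $p$. A test branches on the
sign ($-$, $0$ or $+$) of a stored number, and a leaf returns a stored number.
Every other instruction forms one of the exact values
\[
a\,2^{\lfloor\theta p\rfloor},\quad x,\quad x\pm y,\quad xy,\quad xy+w,\quad
x/y,\quad \lfloor x\rfloor,\quad \ufp(x),
\]
rounds it, and stores the result. Here $x,y,w$ are stored numbers,
$a,\theta\in\Q$, $\ufp(x)=2^{\lfloor\log|x|\rfloor}$ and $\ufp(0)=0$. The
rounding is to $\lfloor\theta'p\rfloor+k$ bits in any of the IEEE modes, where
$\theta'\in\Q\cap(0,K]$ and $k\in\mathbb Z$. The parameters and the mode may
differ between instructions. The exponent range is unbounded.

The \emph{cost} is the largest number of instructions $xy$, $xy+w$ and $x/y$ on
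a path, not counting those in which a factor or the divisor is a constant.
Everything else is free. Such programs include Dekker's arithmetic \cite{Dek71},
compensated summation \cite{ORO05}, sorting and floating-point expansions. Any
algorithm built from these instructions unrolls into a program, provided that
its number of steps is bounded in terms of $n$ alone.

Let $\cA(n,\ell,p)$ be the set of well scaled matrices of order $n$ with $p$-bit
entries and
\[
\eps^{-1}\le\kappa(A)\le\eps^{-\ell}.
\]
These sets begin where \cite[Theorem 7]{JSB1} ends. The numerator in
(\ref{sigma}) is at most $8n$, and $2^p\sigma$ is a fraction with denominator
$\prod_j2^p|d_j|$. Hence $\sigma\neq0$ implies $\kappa(A)\le 8n\,2^{(p+1)n}$, so
for large $p$ nothing is gained by taking $\ell>n+1$.

\begin{theorem}\label{T1}
Let $A$ be well scaled and let $g=1+\|D^{-1}z\|_2^2$, so that $n/16\le g\le16n$.
If $|\sigma|\le g/9$, then $|\lambda|\le9|\sigma|/(4g)\le1/4$. Whenever
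$|\lambda|\le1/4$, we have
\[
\lambda=\omega\,\frac{\sigma}{g},\qquad
(1-2|\lambda|)^2\le\omega\le(1+2|\lambda|)^2 .
\]
\end{theorem}

On $\cA(n,\ell,p)$ we have $|\sigma|\le8n\eps$, and so
\begin{equation}\label{newton}
\lambda=\frac\sigma g\,\big(1+O(\eps)\big).
\end{equation}
Thus no iteration is needed, and $O(n)$ exact operations give $\lambda$ with
high relative accuracy. With rounded operations the answer is different.

\begin{theorem}\label{T2}
There are absolute constants $c,C>0$ and $n_0$ such that the following holds for
all integers $n\ge n_0$, $K\ge1$ and $3\le\ell\le n+1$.
\begin{itemize}
\item[(i)] Suppose that a $K$-fold program computes $\lambda$, and that its
largest relative error on $\cA(n,\ell,p)$ tends to zero as $p\to\infty$. Then
its cost is at least $c\,(n/K)\log\ell$.
\item[(ii)] There is a $K$-fold program of cost at most $C(n+(n/K)\log\ell)$
which computes $\lambda$ on $\cA(n,\ell,p)$ with relative error at most $Cn\eps$
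for all sufficiently large $p$.
\end{itemize}
\end{theorem}

In particular, cost $O(n)$ is attainable if and only if $\log\ell=O(K)$. In
doubled precision this means that $\ell$ is bounded. For $\ell=n+1$ it means
that $K=\Omega(\log n)$.

\begin{remark}
Part (i) covers every error bound of the form $C(n)\eps^\gamma$ with $\gamma>0$.
It makes no claim about one particular precision, such as $p=53$, or about
programs which use square roots, bitwise operations or exponents as integer
data. Theorem \ref{T6} allows all of these operations.
\end{remark}

\section{Lower bound}

\subsection{Matrices with prescribed cancellation}

Fix integers $m\ge1$, $r\ge2$ and $\ell\ge3$, and set
\[
N=\ell r,\qquad R=r+2,\qquad p=Rq,\qquad t=2^{-q}.
\]
The integer $q$ runs through the factorials, and \emph{eventually} means for all
sufficiently large factorials $q$. For variables $\delta=(\delta_{ji})$,
$1\le j\le m$, $1\le i\le r$, define polynomials $e_j$ and $P_k$ by
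\begin{equation}\label{Pk}
e_j(t)=1+\sum_{i=1}^r\delta_{ji}t^i,\qquad
\sum_{j=1}^m\frac{t\,e_j'(t)}{e_j(t)}=\sum_{k\ge1}P_k(\delta)\,t^k .
\end{equation}
We cancel the first $N-1$ terms of this series with $\ell$ more quotients. Let
$a_l(t)=\sum_{i=1}^ra_{li}t^i$, $1\le l\le\ell$, be given by the Vandermonde
systems
\[
\sum_{l=1}^{\ell}l^{k}a_{li}=
\begin{cases}-P_{kr+i},&kr+i<N,\\ 0,&kr+i=N,\end{cases}
\qquad 0\le k<\ell,\quad 1\le i\le r .
\]
Each $a_{li}$ is a rational linear combination of $P_1,\ldots,P_{N-1}$, and
\begin{equation}\label{cancel}
\sum_{j=1}^m\frac{te_j'}{e_j}+\sum_{l=1}^\ell\frac{a_l}{1-lt^r}
=P_Nt^N+O(t^{N+1}).
\end{equation}

For each quotient $w/e$ on the left of (\ref{cancel}) we take two poles and two
components of $z$,
\begin{equation}\label{pair}
d=\pm(1-t)\,e,\qquad \zeta=(1-t)\Big(1\pm\frac w4\Big),
\end{equation}
with equal signs. Together they contribute $(1-t)w/e$ to $z^TD^{-1}z$. With
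$\alpha=0$ this gives a matrix of order $n=2(m+\ell)+1$. For order
$2(m+\ell)+2$ we add the pole $3/2$ with component $3/2$ and set $\alpha=3/2$,
which does not change $\sigma$. We denote the matrix, with its poles ordered, by
$A(\delta)$. The factor $1-t$ turns periodic binary expansions into finite ones.

\begin{theorem}\label{T3}
For every $\delta\in\Q^{mr}$ outside a proper algebraic subset, $A(\delta)$
eventually belongs to $\cA(n,\ell,p)$, and
\[
\sigma=-P_N(\delta)\,t^N(1+o(1)),\qquad
\lambda=-\frac{P_N(\delta)}{n}\,t^N(1+o(1)).
\]
\end{theorem}

\subsection{Connection between rounded and algebraic programs}

A \emph{program with hints} is a straight-line program over $\Q$, with exact
operations and inputs $\delta$ and $s=(s_1,\ldots,s_{N-1})$, in which no divisor
vanishes identically under the substitution $s_k=P_k(\delta)$. It computes the
element of $\Q(\delta)$ which its result becomes under this substitution. Its
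\emph{length} is the number of nonscalar multiplications and divisions.

\begin{theorem}\label{T4}
Consider a $K$-fold program of cost $T$ whose parameters $\theta,\theta'$ are
all multiples of $1/R$. Let each input be a Laurent polynomial in $t$, supported
on at most $R$ consecutive powers, whose coefficients are affine functions over
$\Q$ of $\delta$ and $P_1,\ldots,P_{N-1}$. Let $0\ne\varphi\in\Q(\delta)$ and
$v_0\in\mathbb Z$. Suppose that, for each rational $\delta$ outside a proper
algebraic subset, the run is eventually defined and returns
$\varphi(\delta)t^{v_0}(1+o(1))$. Then $\varphi$ is computed by a program with
hints of length $O(KRT)$, with an absolute implied constant.
\end{theorem}

The reason is that rounding truncates a series in $t$ and appends one term. For
example, rounding to nearest gives $fl(1/3)=1/3+2^{-p}/6$ for even $p$. The
appended term depends on the other coefficients in an irregular way, but it is
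affine on a set which is small in both the real and the $2$-adic metric.

\subsection{Degree bound with hints}

\begin{theorem}\label{T5}
If a program with hints of length $L$ computes $P_N$, then
\[
3L\ge r\,\big((m-2\ell)\log(\ell-1)-\ell\log m\big).
\]
\end{theorem}

The factor $r$ cancels the factor $R$ in Theorem \ref{T4}. Consequently a
program gains nothing by cutting its numbers into many short pieces, even if the
number of pieces depends on $n$. Theorem \ref{T2} (i) follows from Theorems
\ref{T3}, \ref{T4} and \ref{T5}.

\section{Matching algorithm}

Algorithm 1 attains the bound of Theorem \ref{T2} (ii). Its ingredients are
standard \cite{BZ10}. It adds the quotients exactly in groups of $\ell$, so that
only one long division is needed for each group. Long integers are arrays of
digits in radix $B$, with each digit stored in one floating-point number of $Kp$
bits.

\begin{algorithm}
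\caption{}
$\lambda=\mathbf{ahmin}(D,z,\alpha,\ell)$

{\small \% Eigenvalue nearest to zero of a matrix from $\cA(n,\ell,p)$.}

$B=2^{\lfloor Kp/8\rfloor}$, \quad $E=\lceil16(\ell+1)/K\rceil$

write the integers $2^pd_j$, $2^p\zeta_j$ and $2^p\alpha$ in radix $B$

split the fractions $(2^p\zeta_j)^2/(2^pd_j)$ into $\lceil(n-1)/\ell\rceil$
groups of size at most $\ell$

\textbf{for} each group $i$

\quad add its fractions exactly along a balanced binary tree, obtaining $U_i/V_i$

\quad $S_i=\lfloor B^EU_i/V_i\rfloor$, by Newton's division

\textbf{end}

$S=B^E2^p\alpha-\sum_iS_i$

{\small \% The last two lines use working precision.}

$\sigma=S/(B^E2^p)$

$\lambda=\sigma/\big(1+\sum_j(\zeta_j/d_j)^2\big)$
\end{algorithm}

\begin{remark}
Theorem \ref{T2} is sharp for multiplications and divisions. If all instructions
are counted, the lower bound remains valid. Algorithm 1, with the polynomial
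multiplication of \cite{CK91}, then needs $O(n\log^2\ell\,\log\log\ell)$
instructions. For bounded $\ell$ this is still $O(n)$.
\end{remark}

\section{Fixed precision and arbitrary operations}

Now fix both $n$ and $p$. A \emph{machine with $W$ words}, $W\ge1$, has
read-only access to the entries of $A$. Its state, which includes the program
counter and the result, has at most $Wp$ bits. In one step it reads the entry
selected by its state and then changes the state by an arbitrary deterministic
rule. The rule may depend on $n$ and $p$.

\begin{theorem}\label{T6}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$n\ge n_0$ and $p\ge3\log n$. Suppose that a machine with $W$ words returns
$\widetilde\lambda$ with $|\widetilde\lambda-\lambda|\le|\lambda|/2$ for every
well scaled matrix of order $n$ with $p$-bit entries, singular ones included.
Then on some such matrix it makes at least $c\,n\log(n/W)$ steps.
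\end{theorem}

Thus a linear number of steps requires a linear number of words, and with
$W\le\sqrt n$ the bound is again $\Omega(n\log n)$. The proof follows the
rectangle method of Beame, Jayram and Saks \cite{BJS01}, which Jukna
\cite{Juk09} applied to linear codes. What we add is the observation that
arrowhead matrices with suitable poles and a tiny eigenvalue form a large code
of large distance.

\section{Numerical Example}

\begin{example}
Deep cancellation occurs already for small matrices in IEEE double precision.
Let $\eps=2^{-52}$, $n=9$, $\alpha=0$ and $\zeta_j=1$, and let the poles be
\[
1+a\eps,\quad a=11,7,4,0,\qquad\text{and}\qquad
-(1+a\eps),\quad a=1,2,9,10 .
\]
In both lists the first three power sums are $22$, $186$ and $1738$. The fourth
power sums are $17298$ and $16578$. Expanding the reciprocals and using
(\ref{newton}) gives
\[
\sigma=-720\,\eps^4(1+O(\eps)),\qquad
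\lambda=-80\,\eps^4(1+O(\eps))\approx-1.94\cdot10^{-61}.
\]
Suppose that the eight quotients in (\ref{sigma}) are rounded to $113$ bits and
added, in any order, in that precision. All intermediate results are multiples
of $2^{-113}$. The computed $\sigma$ is therefore either zero or larger than
$9\cdot10^{-35}$ in modulus, while the true value is about
$-1.75\cdot10^{-60}$. Here $\kappa(A)\approx\eps^{-4}/90$, so the matrix belongs
to $\cA(9,4,53)$.
\end{example}

\section{Applications}

\subsection{The element $b$ of the shifted inverse}

Enlarge a matrix from $\cA(n,\ell,p)$ by the pole $d_i=0$ with the component
$\zeta_i=2^{-2\ell p}$. For the shift $d_i$, the quantities of \cite{JSB1} are
\[
b=-\sigma/\zeta_i^2,\qquad K_b=\kappa(A).
\]
The new eigenvalues are the zeros of $f(x)+\zeta_i^2/x$. For $x=O(1/|b|)$ we
have $f(x)=\sigma(1+o(1))$ as $p\to\infty$, so one of them is $(1+o(1))/b$.
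Hence the accuracy of $b$ matters for these matrices.

Theorem \ref{T2} holds for the computation of $b$ on this class. For the lower
bound, $\zeta_i=t^{2\ell R}$ is an admissible input in Theorem \ref{T4}, and we
take $\varphi=P_N$. For the upper bound, Algorithm 1 supplies $\sigma$. So, even
with a different formula for $b$, a doubled precision program of linear cost
cannot extend the hypothesis of \cite[Theorem 7]{JSB1} beyond
$K_b\le\eps^{-O(1)}$.

\subsection{Diagonal-plus-rank-one matrices}

Let $M=D+uu^T$, with the poles and components (\ref{pair}). Depending on the
parity of the order, add either the pole $-25/16$ with component $5/4$, or the
poles $-2$ and $-9/8$ with components $1$ and $3/4$. In both cases the added
terms $u_j^2/d_j$ sum to $-1$. By (\ref{cancel}), the secular function
$1+\sum_ju_j^2/(d_j-x)$ has the value $P_Nt^N(1+o(1))$ at zero. Its derivative
tends to a positive rational constant $\gamma$ as $x,t\to0$. The eigenvalue
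nearest to zero is therefore $-\gamma^{-1}P_Nt^N(1+o(1))$.

The proof of Theorem \ref{T2} (i), with $\ell=\lfloor\sqrt n\rfloor$, now gives
the following. Consider the nonsingular irreducible DPR1 matrices of order $n$
with $p$-bit data and $|d_j|,|u_j|\in[1/2,2]$. If a $K$-fold program computes
their eigenvalue nearest to zero with largest relative error tending to zero as
$p\to\infty$, then its cost is $\Omega((n/K)\log n)$. In our model, therefore,
the proviso on the condition number in \cite{JSB2} cannot be dropped.

\appendix

\section{Proofs}

We use the following facts from algebraic complexity theory
\cite[Chapters 2, 7 and 8]{BCS97}.
\begin{itemize}
\item[F1.] Over $\Q$, the product of two polynomials with $k$ coefficients takes
$2k-1$ nonscalar multiplications, by evaluation and interpolation. The first $k$
coefficients of a quotient of power series take $O(k)$ nonscalar operations, and
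the only divisor is the constant term of the denominator.
\item[F2.] If a rational function is computed with $L$ nonscalar operations,
then it and all its first partial derivatives are computed with at most $3L$
\cite{BS83}. No new divisors occur. Indeed, in reverse differentiation a step
$x=a/b$ with adjoint $\bar x$ requires only $\bar x/b$ and $x\cdot(\bar x/b)$.
\item[F3.] Let $Y$ be an irreducible component of the zero set in
$\mathbb C^M$ of $k$ polynomials with degrees at most $n_1,\ldots,n_k$, all
$n_i\ge1$. Then $\Delta=\dim Y\ge M-k$ and $\deg Y\le n_1\cdots n_k$. The
restrictions to $Y$ of the polynomials of degree at most $\nu$ form a space of
dimension $(\deg Y+o(1))\,\nu^\Delta/\Delta!$ as $\nu\to\infty$.
\end{itemize}

\subsection*{Proof of Theorem \ref{T1}.}

For $|x|<1/2$ we have $|x/d_j|\le2|x|$, and hence
\[
\frac{g}{(1+2|x|)^2}\le-f'(x)=1+\sum_j\frac{\zeta_j^2}{(d_j-x)^2}
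\le\frac{g}{(1-2|x|)^2}.
\]
So $f$ has at most one zero in $(-1/2,1/2)$, and $-f'\ge4g/9$ on $[-1/4,1/4]$.
This gives the first claim. The second follows from $\sigma=-f'(\xi)\lambda$,
where $|\xi|\le|\lambda|$. \qed

\subsection*{Proof of Theorem \ref{T3}.}

Exclude those $\delta$ for which $P_N(\delta)=0$, or two of the polynomials
$e_j$ and $1-lt^r$ coincide. This is a proper algebraic subset, since $P_N$
contains the monomial $\delta_{11}^N$.

Let $y$ be a rational number with denominator $2^ab$, where $b$ is odd.
Eventually $b$ divides $2^q-1$, and then $y(1-t)t^i=y(2^q-1)t^{i+1}$ is a
multiple of $2^{-a}t^{r+1}$ for $0\le i\le r$. Hence the entries (\ref{pair})
are eventually multiples of $2t^{r+2}=2^{1-p}$. Their moduli tend to one, so
they are $p$-bit numbers, and $A(\delta)$ is well scaled and irreducible.

The formula for $\sigma$ follows from (\ref{cancel}). Thus $\kappa(A)t^N$ has a
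positive finite limit. Since $\eps=2t^R$ and $R<N<\ell R$, eventually
$\eps^{-1}\le\kappa(A)\le\eps^{-\ell}$. Finally $g\to n$, and (\ref{newton})
gives the formula for $\lambda$. \qed

\subsection*{Proof of Theorem \ref{T4}.}

Give $\Q$ the metric $\max\{|x-y|,|x-y|_2\}$, where $|\cdot|_2$ is the $2$-adic
absolute value. Rational functions are continuous in this metric wherever they
are defined. Since $(2/3)^k\to0$, every nonempty open subset of $\Q^{mr}$
contains a product of infinite sets, and so lies in no proper algebraic subset.

Let $U$ be the complement of the exceptional set. We shall shrink $U$ finitely
many times, keeping it open and nonempty. A statement about the numerical value
of $Z\in\Q(\delta)(t)$ will mean that, for each $\delta\in U$, it holds
eventually. The threshold for $q$ may depend on $\delta$. Whenever such a $Z$
appears, we first shrink $U$ so that the coefficients of its numerator and
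denominator are defined and the lowest coefficient of the denominator has no
zero. Then the Laurent series of $Z$ can be specialized at every $\delta\in U$.

\medskip\noindent\emph{Signs.}
If $Z\ne0$, its lowest nonzero Laurent coefficient is nonzero at some point of
$U$. Shrink $U$ so that this coefficient has constant sign. Then $Z$ has that
sign. In this way we can fix the signs of finitely many given elements of
$\Q(\delta)(t)$.

\medskip\noindent\emph{Floors.}
Let $Y=\sum_ky_kt^k\in\Q(\delta)(t)$. We claim that, after shrinking $U$,
\begin{equation}\label{floor}
\lfloor Y\rfloor=\sum_{k<0}y_k\,(t^k-1)+c_0
\end{equation}
with a constant $c_0\in\Q$. Take $\delta^0\in U$. For each of the finitely many
relevant $k<0$ choose $\beta_k\in\mathbb Z[1/2]$ such that
$y_k(\delta^0)-\beta_k$ has odd denominator. By $2$-adic continuity we may
assume that this holds throughout $U$. Then
\[
I=\sum_{k<0}\big((y_k-\beta_k)(t^k-1)+\beta_kt^k\big)
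=\sum_{k<0}\big(y_k(t^k-1)+\beta_k\big)
\]
is eventually an integer. The series $Y-I$ has no negative powers. By real
continuity we may assume that its constant term is bounded on $U$. So
$\lfloor Y-I\rfloor$ lies in a fixed finite set. Fixing the signs of $Y-I-i$ for
finitely many integers $i$ makes it constant, which proves (\ref{floor}).

\medskip\noindent\emph{Rounding.}
Let $Z=\sum_{k\ge v}z_kt^k$, with $z_v\ne0$, be rounded to $hq+k_0$ bits, where
$h=\theta'R\le KR$. Shrink $U$ so that $|z_v|$ lies between two positive
constants. Fixing finitely many signs then gives $\ufp(Z)=2^et^v$ with a
constant integer $e$. The spacing of the floating-point numbers around $Z$ is
$\eta=2^{e+1-k_0}t^{v+h}$. With $Y=Z/\eta$, the rounded value is
$\eta\lfloor Y\rfloor$ or $\eta(\lfloor Y\rfloor+1)$. In each mode, ties
included, the choice is determined by the signs of
\[
Y,\qquad Y-\lfloor Y\rfloor,\qquad Y-\lfloor Y\rfloor-\tfrac12,\qquad
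\lfloor Y\rfloor-2\lfloor Y/2\rfloor .
\]
By (\ref{floor}) these are elements of $\Q(\delta)(t)$, and we fix their signs.
It follows that
\begin{equation}\label{round}
fl(Z)=\sum_{k=v}^{v+h-1}z_k\,(t^k-t^{v+h})+c_1t^{v+h}
\end{equation}
with a constant $c_1\in\Q$.

\medskip\noindent\emph{Simulation.}
We descend the tree and maintain three properties. All $\delta\in U$ eventually
follow the same path. Every stored number is a Laurent polynomial over
$\Q(\delta)$, supported on at most $KR+1$ consecutive powers. All coefficients
of these polynomials have been computed by one program with hints. For the
inputs this holds with length zero.

At a test we fix a sign. At any other instruction, let $Z$ be the exact result.
If $Z=0$ there is nothing to do. Otherwise, by (\ref{round}), it is enough to
compute $h\le KR$ coefficients of $Z$, starting with the lowest nonzero one.
This is free for constants, copies, sums, $\ufp$, multiplication or division by
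a constant, and, by (\ref{floor}), for floors. For $xy$ and $xy+w$, fact F1
gives all coefficients of $Z$ with $O(KR)$ nonscalar operations. For $x/y$ the
polynomial $y$ is nonzero, because the run is defined. We discard the
coefficients of $x$ and $y$ which are zero in $\Q(\delta)$, factor out powers of
$t$, and apply F1. The only divisor is nonzero in $\Q(\delta)$, as a program
with hints requires.

We reach a leaf with total length $O(KRT)$. By assumption the returned
polynomial is nonzero. Shrink $U$ so that neither its lowest coefficient nor
$\varphi$ has a zero or a pole there. The assumed asymptotics then show that
this coefficient equals $\varphi$ on $U$, and therefore in $\Q(\delta)$. \qed

\subsection*{Proof of Theorem \ref{T5}.}

Write $P=(P_1,\ldots,P_{N-1})$ and let $F(\delta,s)$ be the result of the
program, so that
\begin{equation}\label{ident}
F(\delta,P(\delta))=P_N(\delta).
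\end{equation}
By F2 there is a program for the gradient of $F$ with the same divisors and with
nonscalar steps $x_1,\ldots,x_{L'}$, where $L'\le3L$. Each step has the form
$x_k=G_kH_k$ or $x_k=G_k/H_k$, with $G_k$ and $H_k$ affine in $\delta$, $s$ and
the earlier steps. Each partial derivative of $F$ is an affine form in $\delta$,
$s$ and $x$.

Choose $\delta^*$ such that no divisor vanishes at $(\delta^*,s^*)$, where
$s^*=P(\delta^*)$. Put
\[
\mu_k=\frac{\partial F}{\partial s_k}(\delta^*,s^*),\qquad 1\le k<N .
\]
The idea is to hold fixed both the hints and the derivatives with respect to
them. Substitute $s=s^*$ and impose the following equations on
$(\delta,x)\in\mathbb C^{mr+L'}$:
\begin{itemize}
\item[(a)] $x_k=G_kH_k$ or $x_kH_k=G_k$, for each step;
\item[(b)] the coefficients of $t,\ldots,t^{N-1}$ in $\prod_je_j(t)$ have the
same values as at $\delta^*$;
\item[(c)] the affine form for $\partial F/\partial s_k$ equals $\mu_k$, for
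$1\le k<N$.
\end{itemize}
Their degrees are at most $2$, $m$ and $1$, respectively. By (\ref{Pk}), $P_k$
is $k$ times the coefficient of $t^k$ in $\ln\prod_je_j$, so (b) implies
$P(\delta)=s^*$. Let $Y$ be an irreducible component of the solution set which
contains the point given by the run at $(\delta^*,s^*)$. By F3,
\begin{equation}\label{upper}
\Delta=\dim Y\ge mr-2N,\qquad \deg Y\le2^{3L}m^{N}.
\end{equation}

On a dense open subset of $Y$ no divisor vanishes. There the $x_k$ are the
values of the program at $(\delta,s^*)$, and so they are rational functions of
$\delta$. Hence some $\Delta$ of the coordinates $\delta_{ji}$ are algebraically
independent on $Y$. At points of the same subset we can differentiate
(\ref{ident}). By (b) and (c), this shows that $\partial F/\partial\delta_{ji}$
equals
\[
y_{ji}=\frac{\partial P_N}{\partial\delta_{ji}}
-\sum_{k<N}\mu_k\frac{\partial P_k}{\partial\delta_{ji}}\in\mathbb C[\delta].
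\]
Thus each polynomial $y_{ji}$ agrees on $Y$ with an affine form in $(\delta,x)$.

Give $\delta_{ji}$ the weight $i$. Then $P_k$ is homogeneous of weight $k$, and
the part of $y_{ji}$ of highest weight is
\[
\widehat y_{ji}=\frac{\partial P_N}{\partial\delta_{ji}}
=N\,[t^{N-i}]\,\frac1{e_j(t)},
\]
where $[t^k]$ extracts a coefficient. Suppose that all $\widehat y_{ji}$ vanish
at some $\delta$. The coefficients of $1/e_j$ satisfy a linear recurrence of
order $r$, and $r$ consecutive ones are zero. So $1/e_j$ is a polynomial, which
forces $e_j=1$. Hence $\delta=0$ is the only common zero. By the
Nullstellensatz, there is a $w_0$ such that all monomials of weight above $w_0$
lie in the ideal generated by the $\widehat y_{ji}$.

We claim that every polynomial in $\delta$ of weight at most $w$ is a linear
combination of products, each consisting of one monomial of weight at most $w_0$
and at most $w/(N-r)$ factors $y_{ji}$. This is clear for $w\le w_0$. A monomial
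of weight $w>w_0$ equals $\sum Q_{ji}\widehat y_{ji}$, with $Q_{ji}$ homogeneous
of weight $w-N+i\le w-(N-r)$. It differs from $\sum Q_{ji}y_{ji}$ by terms of
weight below $w$. The claim follows by induction on $w$.

A polynomial in $\delta$ of degree at most $(\ell-1)\nu$ has weight at most
$(N-r)\nu$. By the claim, it agrees on $Y$ with a polynomial in $(\delta,x)$ of
degree at most $\nu+w_0$. Apply this to the monomials in $\Delta$ algebraically
independent coordinates. By F3,
\[
\binom{(\ell-1)\nu+\Delta}{\Delta}\le
\big(\deg Y+o(1)\big)\frac{(\nu+w_0)^\Delta}{\Delta!}.
\]
Letting $\nu\to\infty$ gives $\deg Y\ge(\ell-1)^\Delta$. Combining this with
(\ref{upper}) and $N=\ell r$ proves the theorem. \qed

\subsection*{Proof of Theorem \ref{T2}.}

\textit{(i)} Let $T$ be the cost. Choose a common denominator $R\ge4$ of all
parameters $\theta$ and $\theta'$ of the program, and set $r=R-2$, so that
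$R\le2r$. Use the construction of Section 3 with
\[
\ell'=\min\{\ell,\lfloor\sqrt n\rfloor\}\ \text{ in place of }\ell,\qquad
m=\lfloor(n-1)/2\rfloor-\ell' .
\]
Sorting is free, so we may assume that the program begins by ordering the poles.
Since $\cA(n,\ell',p)\subseteq\cA(n,\ell,p)$, Theorem \ref{T3} shows that
Theorem \ref{T4} applies with $\varphi=-P_N/n$. Hence $P_N$ has a program with
hints of length $L=O(KrT)$. For large $n$,
\[
m-2\ell'\ge\frac n3,\qquad \log(\ell'-1)\ge\frac{\log\ell}3,\qquad
\ell'\log m\le\sqrt n\log n .
\]
Theorem \ref{T5} then gives $L\ge(rn\log\ell)/30$, and so
$T\ge c\,(n/K)\log\ell$.

\textit{(ii)} We first bound the error of Algorithm 1. For large $p$ we have
$B^E\ge2^{(\ell+1)p}$. Moreover $|\sigma|\ge\eps^\ell/8$ and
$|S-B^E2^p\sigma|<n$, so the relative error of $S$ is at most $8n\,2^{-2p}$. The
conversion of $|S|$ to one floating-point number and the evaluation of $g$ are
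sums of $O(n)$ nonnegative terms. Each has relative error $O(n\eps)$, and
(\ref{newton}) gives the stated accuracy.

Next we bound the cost. Splitting into digits, addition and carry propagation
use only floors, sums, tests and scaling by constants. They are exact and free.
We multiply integers of $k=O(n)$ digits by evaluation at $0,\ldots,2k-2$ and
interpolation, the latter written as an integer linear map followed by exact
division by a constant. All intermediate values are integers bounded by
$C(n)B^2$, so for large $p$ they are exact in $Kp$ bits. The cost is $2k-1$.
Newton's method reduces division with remainder of $k$-digit integers to a
bounded number of multiplications at each of a geometrically decreasing sequence
of lengths, together with additions, a normalization and a division of numbers
of a few digits \cite[Section 3.4]{BZ10}. Its cost is therefore $O(k)$. All loop
lengths are bounded independently of $p$.

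A sum of $k$ of the fractions has numerator and denominator of $O(kp)$ bits,
which is $O(1+k/K)$ digits. Over all groups, level $i$ of the trees has
$O(n/2^i)$ nodes. The trees thus cost
\[
\sum_{i=0}^{\lceil\log\ell\rceil}O\Big(\frac n{2^i}\Big(1+\frac{2^i}K\Big)\Big)
=O\Big(n+\frac nK\log\ell\Big).
\]
The $O(n/\ell)$ long divisions cost $O(1+\ell/K)$ each. The squares and the last
two lines cost $O(n)$. \qed

\subsection*{Proof of Theorem \ref{T6}.}

Let $m=\lfloor(n-1)/2\rfloor$, let $T$ be the largest number of steps, and let
$k=\max\{1,\lceil T/m\rceil\}$. If $k>(\log n)/8$, then $T\ge(m\log n)/16$ for
large $n$, and we are done. Otherwise put
\[
H=2^p,\qquad h=\lfloor m2^{-k-2}\rfloor,\qquad u=16k^24^k .
\]
For large $n$ we have $u\le m$ and $h\ge m2^{-k-3}\ge\sqrt n$.

\medskip\noindent\emph{The code.}
Since $H\ge n^3$, there are distinct primes $\pi_1,\ldots,\pi_m$ in $(H/2,H)$.
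Let $X$ be the set of the $H/8$ integers in $[H/8,H/4)$. For $x,y\in X^m$, take
the poles $\pi_j/H$ with components $4x_j/H$, the poles $-\pi_j/H$ with
components $4y_j/H$, and $\alpha=0$. For even $n$, pad the matrix as in Section
3.1. The matrix is well scaled, and
\[
\sigma=G(y)-G(x),\qquad G(x)=\frac{16}H\sum_{j=1}^m\frac{x_j^2}{\pi_j}\in[0,2m).
\]
If $x_j\ne x_j'$, then $\pi_j$ does not divide $(x_j-x_j')(x_j+x_j')$. Therefore,
if $x\neq x'$ differ in at most $h$ places,
\begin{equation}\label{sep}
|G(x)-G(x')|>16H^{-h-1}.
\end{equation}

Let $\tau=H^{-h-1}/(16n)$ and cut $[0,2m)$ into intervals of length $n\tau/54$.
The preimage $\mathcal C\subseteq X^m$ of one of them satisfies
\begin{equation}\label{large}
|\mathcal C|\ge\frac{(H/8)^m}{2^{11}mH^{h+1}}.
\end{equation}
Fix $y\in\mathcal C$, and call $x$ \emph{accepted} if
$|\widetilde\lambda|\le\tau$. For $x\in\mathcal C$, Theorem \ref{T1} gives
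$|\lambda|\le36|\sigma|/n\le2\tau/3$, so $x$ is accepted. Conversely, for an
accepted $x$ we have $|\lambda|\le2\tau$, and Theorem \ref{T1} gives
$|\sigma|\le4g|\lambda|\le8H^{-h-1}$. By (\ref{sep}), distinct accepted vectors
differ in more than $h$ places. In particular, an accepting run reads every
$x_j$. So $T\ge m$, and $T\ge km/2$.

\medskip\noindent\emph{Colouring a run.}
Let $x\in\mathcal C$. Divide the $km$ time steps into $u$ fixed consecutive
blocks of at most $2km/u$ steps; a machine which has stopped keeps its state and
reads nothing. Colour the blocks red or blue, independently and uniformly. Let
$Z$ be the number of indices $j$ such that $x_j$ is read in no blue block. The
$x_j$ are read at most $k$ times on average, so convexity gives
$\mathbb EZ\ge m2^{-k}$. Changing one colour changes $Z$ by at most $2km/u$, so
the Efron--Stein inequality gives
\[
\operatorname{Var}Z\le\frac u4\Big(\frac{2km}u\Big)^2=\frac{k^2m^2}u .
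\]
By Chebyshev's inequality, $Z<m2^{-k-1}$ with probability at most $1/4$. The
same holds with the colours exchanged. Since $m2^{-k-1}\ge2h$, there are a
colouring and disjoint index sets $I$ and $J$ of size $h$ such that no blue
block reads $x_I$ and no red block reads $x_J$.

\medskip\noindent\emph{Counting.}
For each $x\in\mathcal C$, record such a colouring, the sets $I$ and $J$, the
states at the ends of all blocks, and the values of $x$ outside $I\cup J$.
Suppose that $x$ and $x'$ have the same record. Let $x''$ agree with $x'$ on $J$
and with $x$ elsewhere. By induction over the blocks, the run on $x''$ copies
the run on $x$ in red blocks and the run on $x'$ in blue blocks. So $x''$ is
accepted. It differs from each of $x$ and $x'$ in at most $h$ places, whence
$x=x''=x'$. Thus the record determines $x$, and
\[
|\mathcal C|\le2^{u(Wp+1)}\,m^{2h}\,(H/8)^{m-2h}.
\]
Together with (\ref{large}) this gives
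\[
h\,(p-6-2\log m)-p-11-\log m\le u(Wp+1)\le2uWp .
\]
Since $p\ge3\log n$, the left side is at least $hp/4$ for large $n$. Hence
$W\ge h/(8u)\ge m/(2^{10}k^28^k)$, and so $n/W\le2^{17k}$. We conclude that
\[
T\ge\frac{km}2\ge\frac m{34}\log\frac nW .
\]
\qed

\end{document}
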